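\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Prof}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cont}{\mathfrak c}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\asub}{\subseteq^{*}}

\title{Weakening anonymity in coalition strategy-proof binary social choice with countably many voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Basile, Bhaskara Rao and Rao proved that the anonymous, coalition strategy-proof binary rules of a countably infinite society correspond to the upper sets of a grid of cardinality signatures. Their anonymity axiom is invariance under all permutations of the voters. We determine how far it can be relaxed to invariance under fewer permutations. A group of permutations suffices for the representation if and only if it can send every infinite, coinfinite coalition into every infinite coalition. If the permutations form a Borel set, or more generally an analytic set, no real relaxation is possible. Either invariance under them already implies full anonymity for all rules, manipulable or not, or there is an invariant, coalition strategy-proof Borel rule that the grid does not represent. With the axiom of choice, on the other hand, the representation theorem can be strictly improved. We construct a group whose invariant coalition strategy-proof rules are exactly those given by the grid, although it also leaves invariant $2^{2^{\aleph_0}}$ non-anonymous rules that no finite coalition can manipulate. Every element of this group other than the identity moves all but finitely many voters.
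\end{abstract}

\section{Introduction}

This paper deals with the amount of symmetry among voters that is needed to classify non-manipulable choices between two alternatives $a$ and $b$, when voters may be indifferent. For a finite electorate, Basile, Rao and Bhaskara Rao \cite{finite} described the anonymous strategy-proof rules as the upper sets of a triangular grid. Basile, Bhaskara Rao and Rao \cite{BBR} have recently done the same for the society $\N=\{1,2,\dots\}$. They attach to each coalition a cardinality signature, and to each profile the signatures of the two coalitions with a strict preference. The anonymous, coalition strategy-proof rules then correspond to the upper sets of the resulting grid $G$. We call them \emph{grid rules}.

Anonymity in \cite{BBR} is invariance under every permutation of $\N$. As the authors point out, this is a substantive choice, and weaker axioms are in use, such as the bounded anonymity adopted by Fey \cite{Fey}. The choice also has a strong consequence: a grid rule gives a single outcome to all profiles at which both alternatives have infinitely many supporters.

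Our question is whether the theorem needs its hypothesis in full. More precisely, is there a set of permutations such that invariance under it is strictly weaker than anonymity, and yet every invariant coalition strategy-proof rule is a grid rule?

With finitely many voters the answer is no. Fix a group $H$ and a profile $P$, and choose $a$ at the profiles that are, voter by voter, at least as favourable to $a$ as some $hP$ with $h\in H$. This rule is strategy-proof and $H$-invariant. If it is anonymous, every relabelling of $P$ is at least as favourable to $a$ as some $hP$, and by counting it equals $hP$. So $H$ has the same orbits on profiles as the full symmetric group.

In an infinite society the counting step fails, since a coalition can be relabelled as a proper part of itself. Indeed, the permutation lemma on which \cite{BBR} rests provides only inclusions between coalitions. There is thus room for coalitional strategy-proofness to do part of the work of anonymity. We prove three results on this possibility.

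The first is a characterization (Theorem \ref{thm:char}). Call a group \emph{compressing} if it can send every infinite, coinfinite set into every infinite set. Every $H$-invariant coalition strategy-proof rule is a grid rule if and only if $H$ is compressing. In particular, the whole classification, finite thresholds and indifference included, holds as soon as these rules cannot distinguish two strict profiles with infinitely many voters on each side.

The second is a lower bound (Theorem \ref{thm:lower}). If an analytic set of permutations suffices for the grid representation, then invariance under it is equivalent to full anonymity for all rules, with any finite set of ballots and with no incentive requirement. The analytic sets include all Borel sets. Within this class of axioms the hypothesis of \cite{BBR} is therefore optimal.

The third is an example (Theorem \ref{thm:example}). In ZFC there is a compressing group with continuum many orbits on coalitions, even up to finite changes. For this group the answer to our question is yes. The axiom it defines involves no permutation that merely exchanges two voters. It becomes equivalent to anonymity once manipulation by all coalitions is excluded, and it does not if only finite coalitions are considered.

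Anonymity relative to a group has been studied for finite electorates; see Bubboloni and Nardi \cite{BN} and the problems of Kelly discussed there. The Ramsey property was used by Lauwers \cite{Lauwers} to show that certain equitable orderings of infinite utility streams cannot be described explicitly. We apply it to the anonymity axiom instead of the social rule.

The closest mathematical work concerns permutation groups. Stoller \cite{Stoller} found an explicit proper subgroup of $\Sym(\N)$ that is transitive on infinite, coinfinite sets, so our lower bound cannot say that all permutations are needed. Neumann \cite[Problem 9.41]{Kourovka} raised questions on groups that are transitive on partitions into infinite sets. In answer to one of them, Corson and Shelah \cite{CS} used Martin's axiom for $\sigma$-centered orders to build a group that is transitive on the copies of many structures, infinite coinfinite sets among them, and whose non-identity elements have finitely many fixed points. Our example shares the last property. It needs no axiom beyond ZFC and, unlike theirs, it is far from transitive on such sets. Our lower bound shows that neither group can be analytic. It also shows that, for analytic transitive groups, transitivity on partitions into $k$ infinite sets does not depend on the finite number $k\ge2$ (Corollary \ref{cor:sections}). To our knowledge these results are new.

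The paper is arranged as follows. Section \ref{sec:model} sets out the model and the results we quote. Section \ref{sec:groups} is a preliminary study of compressing groups. Sections \ref{sec:char}, \ref{sec:lower} and \ref{sec:example} contain the characterization, the lower bound and the example. Section \ref{sec:concl} concludes, and the longer proofs are collected in Section \ref{sec:proofs}.

\section{The model and notation}\label{sec:model}

Each voter $i\in\N$ prefers $a$, prefers $b$, or is indifferent. The set of all profiles is $\Prof$. For $P\in\Prof$ the three classes of voters are denoted by $D(a,P)$, $D(b,P)$ and $I(P)$, and $P$ is \emph{strict} if $I(P)=\varnothing$. A social choice function (scf, or rule) is a map $\phi:\Prof\to\{a,b\}$.

\begin{definition}[Coalitional strategy-proofness]
A nonempty coalition $S\subseteq\N$ \emph{manipulates} $\phi$ at $P$ if there is a profile $Q$, equal to $P$ outside $S$, such that every member of $S$ strictly prefers $\phi(Q)$ to $\phi(P)$ according to $P$. The scf $\phi$ is \emph{coalition strategy-proof} (CSP) if this never happens.
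\end{definition}

Write $P\preceq Q$ if $D(a,P)\subseteq D(a,Q)$ and $D(b,P)\supseteq D(b,Q)$. The following fact is known and is used in \cite{BBR}. We include its short proof.

\begin{lemma}\label{lem:mono}
A scf $\phi$ is CSP if and only if $P\preceq Q$ and $\phi(P)=a$ imply $\phi(Q)=a$.
\end{lemma}

\begin{proof}
A deviation by supporters of $a$ can only lower the profile in the order $\preceq$, and one by supporters of $b$ can only raise it. So the condition implies CSP. Conversely, let $\phi$ be CSP, $P\preceq Q$ and $\phi(P)=a$. Let $R$ agree with $Q$ on $D(b,P)$ and with $P$ elsewhere. Then $\phi(R)=a$, or else $D(b,P)$ manipulates at $P$. The profiles $R$ and $Q$ differ only within $D(a,Q)$. Hence $\phi(Q)=a$, or else $D(a,Q)$ manipulates at $Q$.
\end{proof}

Permutations act on the left. For $h\in\Sym(\N)$ we write $hX$ for the image of a set $X$, and $hP$ for $P\circ h^{-1}$, so that $D(a,hP)=hD(a,P)$. The \emph{support} of $h$ is the set of points that it moves.

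\begin{definition}[Relative anonymity]
Let $\Pi\subseteq\Sym(\N)$. A scf $\phi$ is \emph{$\Pi$-anonymous} if $\phi(hP)=\phi(P)$ for all $h\in\Pi$ and all $P$. It is \emph{anonymous} if it is $\Sym(\N)$-anonymous. The same terms apply to any map defined on $\Lambda^{\N}$, where $\Lambda$ is a set of ballots.
\end{definition}

A set of permutations and the group it generates define the same axiom.

The \emph{signature} $\sigma(X)$ of $X\subseteq\N$ is $k$ if $X$ has finitely many elements, $k$ in number, and $k^c$ if its complement $X^c$ does. Otherwise $\sigma(X)=\infty$, and $X$ is called a \emph{moiety}. Signatures are ordered by $0<1<\dots<\infty<\dots<1^c<0^c$. The \emph{character} of a profile is
\[
\chi(P)=\bigl(\sigma(D(a,P)),\sigma(D(b,P))\bigr).
\]
The grid $G=\chi(\Prof)$ is ordered increasingly in the first coordinate and decreasingly in the second. A \emph{grid rule} is a scf that chooses $a$ exactly when $\chi(P)$ belongs to a given upper set of $G$.

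\begin{theorem}[{Basile, Bhaskara Rao and Rao \cite[Theorem 5.3]{BBR}}]\label{thm:BBR}
A scf is anonymous and CSP if and only if it is a grid rule.
\end{theorem}

\begin{definition}
A set $\Pi\subseteq\Sym(\N)$ is \emph{sufficient} if every $\Pi$-anonymous CSP scf is a grid rule.
\end{definition}

We work in ZFC and put $\cont=2^{\aleph_0}$. We write $X\asub Y$ if $X\setminus Y$ is finite, and $X=^*Y$ if also $Y\asub X$. Two sets are \emph{almost disjoint} if their intersection is finite. Every decreasing sequence of infinite sets $Y_0\supseteq Y_1\supseteq\cdots$ has a \emph{pseudo-intersection}, that is, an infinite $Y\subseteq Y_0$ with $Y\asub Y_n$ for all $n$.

The spaces $2^{\N}$, $\Prof$ and $\Sym(\N)$ are Polish under pointwise convergence. A scf $\phi$ is \emph{Borel} if $\phi^{-1}(a)$ is a Borel set. A set is \emph{analytic} if it is a continuous image of a Borel subset of a Polish space. Analytic sets are closed under countable unions and intersections, products and continuous images \cite[Section 14]{Kechris}. In particular, an analytic set of permutations generates an analytic group.

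Besides Ramsey's theorem for pairs, we use three classical results.
\begin{itemize}
\item \emph{Silver's theorem} \cite{Silver}. For every analytic family of infinite subsets of $\N$ there is an infinite $Y$ such that all, or none, of the infinite subsets of $Y$ belong to the family.
\item \emph{Lusin's separation theorem} \cite[Theorem 14.7]{Kechris}. Given two disjoint analytic sets, some Borel set contains the first and misses the second.
\item \emph{Neumann's lemma} \cite{Neumann}. If a permutation group has no finite orbit, then for all finite sets $F,F'$ it contains an element $g$ with $gF\cap F'=\varnothing$.
\end{itemize}

\section{Compressing groups on a countably infinite set}\label{sec:groups}

This section involves no voting, and its groups need not be analytic.

\begin{definition}
A group $H$ of permutations of a countably infinite set $V$ is \emph{compressing} if, for every moiety $A$ of $V$ and every infinite $Y\subseteq V$, there is $h\in H$ with $hA\subseteq Y$.
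\end{definition}

\begin{example}\label{ex:stoller}
The groups that define finite anonymity and bounded anonymity preserve asymptotic density. They cannot send the even numbers into the squares, so they are not compressing.

Stoller's group \cite{Stoller} consists of the permutations $h$ for which $\N$ can be divided into finitely many sets on each of which $h$ is increasing. It is analytic, and it is compressing because any moiety and its complement can be mapped increasingly onto any other moiety and its complement. It is a proper subgroup, since none of its elements reverses arbitrarily long intervals.
\end{example}

The definition gives no control over where individual voters go. Such control is needed when indifference is allowed, because a finite coalition may then have to stay in place while an infinite one is compressed. The next theorem shows that it comes for free. For a finite set $F$, let $H_F$ be the subgroup of $H$ fixing every point of $F$.

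\begin{theorem}[Stabilizers]\label{thm:stab}
Let $H\le\Sym(\N)$ be compressing. Then every bijection between finite subsets of $\N$ extends to an element of $H$, and $H_F$ is compressing on $\N\setminus F$ for every finite $F$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

\section{The groups that yield the grid representation}\label{sec:char}

\begin{theorem}[Characterization of sufficient groups]\label{thm:char}
For a group $H\le\Sym(\N)$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H$ is sufficient.
\item Every $H$-anonymous CSP scf is constant on the strict profiles with character $(\infty,\infty)$.
\item $H$ is compressing.
\end{enumerate}
If $H$ is analytic and these conditions fail, then some Borel scf violates (ii).
\end{theorem}

The proof uses a version of the permutation lemma \cite[Lemma 5.4]{BBR} in which the relabelling is taken from $H$.

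\begin{lemma}[Relative permutation lemma]\label{lem:perm}
Let $H$ be compressing. For every $P\in\Prof$ and $\pi\in\Sym(\N)$ there is $h\in H$ with $hP\preceq\pi P$.
\end{lemma}

\begin{proof}
Put $A=D(a,P)$, $B=D(b,P)$ and $I=I(P)$. We use Theorem \ref{thm:stab} and distinguish four cases.

If only one of $A,B,I$ is infinite, take $h\in H$ that agrees with $\pi$ on the other two. Then $hP=\pi P$.

If $A$ and $B$ are infinite, take $h\in H$ with $h(B^c)\subseteq\pi A$. Then $hA\subseteq\pi A$ and $hB\supseteq(\pi A)^c\supseteq\pi B$.

If $A$ and $I$ are infinite and $B$ is finite, take $g\in H$ that agrees with $\pi$ on $B$. Then $gA$ is a moiety of $\N\setminus\pi B$, so some $k\in H_{\pi B}$ satisfies $kgA\subseteq\pi A$. Put $h=kg$.

If $B$ and $I$ are infinite and $A$ is finite, take $g\in H$ that agrees with $\pi$ on $A$, and then $k\in H_{\pi A}$ with $k\pi B\subseteq gB$. Put $h=k^{-1}g$.
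\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Assume (iii), and let $\phi$ be $H$-anonymous and CSP. By Lemmas \ref{lem:perm} and \ref{lem:mono}, $\phi(P)=a$ implies $\phi(\pi P)=a$ for all $P$ and $\pi$. Applying this also to $\pi P$ and $\pi^{-1}$, we see that $\phi$ is anonymous. So (i) follows from Theorem \ref{thm:BBR}. Clearly (i) implies (ii).

Now suppose that (iii) fails. Then there are moieties $A$ and $Y$ such that no element of $H$ sends $A$ into $Y$. For $\cU\subseteq2^{\N}$ put
\[
\cU^{\uparrow}=\{X: hU\subseteq X\text{ for some }h\in H,\ U\in\cU\},
\qquad
\mathcal D=\{X: hX\subseteq Y\text{ for some }h\in H\}.
\]
If $\cU$ misses $\mathcal D$, so does $\cU^{\uparrow}$. Hence $\mathcal F=\{A\}^{\uparrow}$ is $H$-invariant, closed under supersets, contains $A$ and omits $Y$. The rule that chooses $a$ exactly when $D(a,P)\in\mathcal F$ is therefore $H$-anonymous and CSP, and it violates (ii).

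If $H$ is analytic, then $\mathcal D$ is analytic, and so is $\cU^{\uparrow}$ for analytic $\cU$. Start from $\cU_0=\{A\}^{\uparrow}$. Given $\cU_n$, use Lusin's theorem to find a Borel set $\mathcal B_n\supseteq\cU_n$ that misses $\mathcal D$, and put $\cU_{n+1}=\mathcal B_n^{\uparrow}$. The family $\bigcup_n\cU_n=\bigcup_n\mathcal B_n$ is Borel and has the four properties of $\mathcal F$ listed above. It defines the required Borel rule.
\end{proof}

\section{Analytic anonymity axioms: a lower bound}\label{sec:lower}

Compression asks only for inclusions, so it looks weaker than anonymity. For analytic sets of permutations it is not.

\begin{theorem}[No analytic weakening]\label{thm:lower}
For every analytic set $\Pi\subseteq\Sym(\N)$ exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item For every finite set of ballots $\Lambda$, every $\Pi$-anonymous map defined on $\Lambda^{\N}$ is anonymous.
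\item There is a Borel, $\Pi$-anonymous, CSP scf that takes different values at two strict profiles with character $(\infty,\infty)$.
\end{enumerate}
In particular, if $\Pi$ is analytic and sufficient, then every $\Pi$-anonymous scf, CSP or not, is anonymous.
\end{theorem}

This is a consequence of a theorem on permutation groups.

\begin{theorem}[Analytic compressing groups]\label{thm:analytic}
Let $H\le\Sym(\N)$ be analytic and compressing. Then $H$ contains every $3$-cycle. Moreover, for every partition of $\N$ into finitely many sets $X_1,\dots,X_m$ and every $\pi\in\Sym(\N)$, there is $h\in H$ with $hX_i=\pi X_i$ for all $i$.
\end{theorem}

The difficulty is that a compressing permutation is unconstrained outside the set being compressed. The key lemma produces a large supply of elements of $H$ whose action is known at every voter. It combines Silver's theorem with the classical device of obtaining $3$-cycles as commutators, and it is the only place where the proof of Theorem \ref{thm:analytic} uses analyticity.

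\begin{lemma}[Independent $3$-cycles]\label{lem:cycles}
Let $H$ be analytic and compressing. There are pairwise disjoint three-element sets $\{x_n,y_n,z_n\}$, $n\in\N$, such that
\[
\prod_{n\in J}(x_n\ y_n\ z_n)\in H\qquad\text{for every }J\subseteq\N.
\]
\end{lemma}

\begin{proof}
Call an infinite set $\{m_1<m_2<\cdots\}$ \emph{paired} if a single $h\in H$ sends $m_{2n-1}$ to $m_{2n}$ for all $n$. Since $H$ is analytic, the paired sets form an analytic family.

Every infinite set $Z$ has a paired subset. Indeed, take disjoint infinite $Z_1,Z_2\subseteq Z$ and $h\in H$ with $hZ_1\subseteq Z_2$. The pairs $\{x,hx\}$, $x\in Z_1$, are disjoint. One of $h$, $h^{-1}$ sends the smaller point to the larger in infinitely many of them. Among these choose a sequence in which each pair lies entirely below the next. Its union is paired.

By Silver's theorem there is therefore a set
\[
\{p_1<q_1<r_1<p_2<q_2<r_2<\cdots\}
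\]
all of whose infinite subsets are paired. For $J\subseteq\N$, apply this to the subset made of all the $r_n$, the $q_n$ with $n\in J$, and the $p_n$ with $n\notin J$. We obtain $h_J\in H$ with $h_Jq_n=r_n$ for $n\in J$ and $h_Jp_n=r_n$ for $n\notin J$. Then $k_J=h_J^{-1}h_\varnothing\in H$ agrees on $X=\{p_n:n\in\N\}$ with the involution
\[
\tau_J=\prod_{n\in J}(p_n\ q_n).
\]

When $J$ is the set of even numbers, $k_J$ moves infinitely many points and fixes infinitely many, so its support is a moiety. Since $H$ is compressing, a conjugate $s\in H$ of this element has infinite support contained in $X$.

A conjugate $gsg^{-1}$ depends only on the restriction of $g$ to the support of $s$. Hence $k_Jsk_J^{-1}=\tau_Js\tau_J$ for every $J$, and
\[
\tau_J\,(s\tau_Js^{-1})=k_Jsk_J^{-1}s^{-1}\in H.
\]
Choose an infinite $J_0\subseteq\N$ such that the sets $\{p_n,sp_n\}$, $n\in J_0$, are pairwise disjoint and have two elements each. They lie in $X$, and $s$ fixes every $q_n$. For $J\subseteq J_0$ the displayed element is thus
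\[
\prod_{n\in J}(p_n\ q_n)(sp_n\ \ q_n)=\prod_{n\in J}(p_n\ \ q_n\ \ sp_n).
\]
Renumbering $J_0$ gives the lemma.
\end{proof}

The deduction of Theorem \ref{thm:analytic} from the lemma is a Schr\"oder--Bernstein argument, given in Appendix \ref{app:analytic}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The group $H$ generated by $\Pi$ is analytic. If it is not compressing, Theorem \ref{thm:char} gives (b). If it is, then by Theorem \ref{thm:analytic} it has the same orbits on $\Lambda^{\N}$ as $\Sym(\N)$, which gives (a). The alternatives exclude each other because any two strict profiles with character $(\infty,\infty)$ differ by a permutation.
\end{proof}

\begin{remark}
Stoller's group (Example \ref{ex:stoller}) shows that (a) cannot be strengthened to say that $\Pi$ generates $\Sym(\N)$. It also shows that $\Lambda$ must be finite in (a): on profiles in which all ballots are distinct, a proper subgroup has smaller orbits than $\Sym(\N)$.
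\end{remark}

We record the consequence for Neumann's questions. A \emph{$k$-section} is an unordered partition of $\N$ into $k$ infinite sets.

\begin{corollary}\label{cor:sections}
Let $H\le\Sym(\N)$ be analytic, transitive on $\N$, and transitive on $k$-sections for some finite $k\ge2$. Then, for every finite $m$, $H$ is transitive on the ordered partitions of $\N$ into $m$ infinite sets.
\end{corollary}

\begin{proof}
See Appendix \ref{app:sections}.
\end{proof}

\section{A strictly weaker sufficient axiom}\label{sec:example}

We now show that Theorem \ref{thm:lower} fails without analyticity.

\begin{theorem}[A strict improvement of the representation theorem]\label{thm:example}
There is a group $H\le\Sym(\N)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The $H$-anonymous CSP scfs are exactly the grid rules.
\item Every element of $H$ other than the identity fixes only finitely many voters.
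\item There are moieties $S_\alpha$, $\alpha<\cont$, such that $hS_\beta\ne^*S_\alpha$ whenever $h\in H$ and $\beta\neq\alpha$.
\item There are $2^{\cont}$ scfs that are $H$-anonymous, respect unanimous strict preferences, cannot be manipulated by any finite coalition, and are not anonymous.
\end{enumerate}
\end{theorem}

For a moiety $S$, let $t_S$ be the involution that exchanges the $n$th element of $S$ with the $n$th element of $S^c$, for every $n$. If every infinite set contains some $S$ with $t_S\in H$, then $H$ will be compressing. We choose such sets one at a time, keeping all their translates arranged like the branches of a tree.

A set $M$ \emph{splits} $Y$ if $Y\cap M$ and $Y\setminus M$ are both infinite. Two sets $L$ and $M$ \emph{cross} if $M$ splits both $L$ and $L^c$. For a family $\cS$ of moieties put
\[
\Gamma(\cS)=\langle t_S:S\in\cS\rangle,
\qquad
\cM(\cS)=\{gS:g\in\Gamma(\cS),\ S\in\cS\}.
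\]
The family $\cM(\cS)$ is closed under complements, since $t_SS=S^c$. An infinite set $Y$ is \emph{$\cS$-unsplit} if no member of $\cM(\cS)$ splits it. Its \emph{$\cS$-trace} is then $\{M\in\cM(\cS):Y\asub M\}$. The group $\Gamma(\cS)$ permutes the unsplit sets and their traces.

Recall that a group is \emph{locally cyclic} if its finitely generated subgroups are cyclic. Such a group embeds in $\mathbb Q$ or in $\mathbb Q/\mathbb Z$, so it is countable.

\begin{definition}[Tame families]
A family $\cS$ of moieties is \emph{tame} if
\begin{enumerate}[label=(T\arabic*)]
\item no two members of $\cM(\cS)$ cross;
\item every $g\in\Gamma(\cS)\setminus\{1\}$ has finitely many fixed points;
\item the stabilizer in $\Gamma(\cS)$ of the trace of any $\cS$-unsplit set is locally cyclic.
\end{enumerate}
An infinite set $Y$ is \emph{$\cS$-free} if it is $\cS$-unsplit and $gY\cap Y$ is finite for every $g\in\Gamma(\cS)\setminus\{1\}$.
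\end{definition}

The empty family is tame. The union of a chain of tame families is also tame. This is clear for (T1) and (T2). For (T3), finitely many elements stabilizing the trace of $Y$ lie in $\Gamma(\cS)$ for one member $\cS$ of the chain, and they stabilize the $\cS$-trace of $Y$.

The next lemma is the reason why no hypothesis on the continuum is needed. Its branch-counting argument is of the kind used in the construction of base trees by Balcar, Pelant and Simon \cite{BPS}.

\begin{lemma}[Existence of free sets]\label{lem:free}
If $\cS$ is tame and $|\cS|<\cont$, then every infinite set $D$ has an $\cS$-free subset.
\end{lemma}

\begin{proof}
Suppose first that $D$ has no unsplit subset. Put $D_\varnothing=D$. For each finite binary string $s$ choose $M_s\in\cM(\cS)$ splitting $D_s$, and put $D_{s0}=D_s\cap M_s$ and $D_{s1}=D_s\setminus M_s$. For each infinite binary string $\xi$, let $D_\xi$ be a pseudo-intersection of the sets along $\xi$. A set that splits both $D_\xi$ and $D_\eta$, where $\xi$ and $\eta$ branch at $s$, crosses $M_s$. By (T1), each member of $\cM(\cS)$ therefore splits at most one $D_\xi$. As $|\cM(\cS)|<\cont$, some $D_\xi$ is unsplit, a contradiction.

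So let $Y_0\subseteq D$ be unsplit. If $g$ does not stabilize its trace, then $gY_0$ and $Y_0$ have different traces and are almost disjoint. By (T3), the non-identity elements of the stabilizer form a finite or infinite list $g_1,g_2,\dots$. Using (T2), choose distinct points $y_n\in Y_0$ such that
\[
g_iy_n\ne y_n\quad\text{and}\quad y_n\neq g_i^{\pm1}y_j\qquad\text{for } i\le n,\ j<n.
\]
Then $g_iy_j=y_n$ is possible only when $j,n<i$. Hence $\{y_n:n\in\N\}$ is $\cS$-free.
\end{proof}

\begin{lemma}[Extension lemma]\label{lem:ext}
Let $\cS$ be tame, let $Y$ be $\cS$-free, and let $S\subseteq Y$ be such that $S$ and $Y\setminus S$ are infinite. Then $\cS'=\cS\cup\{S\}$ is tame. Moreover, if
\[
wL=^*M,\qquad w\in\Gamma(\cS'),\quad L\in\cM(\cS),\quad M\in\cM(\cS)\cup\{S\},
\]
then $w\in\Gamma(\cS)$ and $M\neq S$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
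List the infinite subsets of $\N$ as $D_\alpha$, $\alpha<\cont$. We choose moieties $S_\alpha\subseteq D_\alpha$ recursively, so that each $\cS_\alpha=\{S_\beta:\beta<\alpha\}$, $\alpha\le\cont$, is tame. At step $\alpha$, take an $\cS_\alpha$-free subset of $D_\alpha$ by Lemma \ref{lem:free}, and choose $S_\alpha$ inside it as in Lemma \ref{lem:ext}. Put $H=\Gamma(\cS_{\cont})$. Property (ii) is (T2).

For (i), let $A$ be a moiety and $Y$ an infinite set. Choose disjoint sets $D_\alpha\subseteq A^c$ and $D_\beta\subseteq Y$. Then
\[
t_{S_\alpha}A\subseteq S_\alpha\subseteq S_\beta^c,
\qquad\text{so}\qquad
t_{S_\beta}t_{S_\alpha}A\subseteq S_\beta\subseteq Y.
\]
Thus $H$ is compressing, and Theorems \ref{thm:char} and \ref{thm:BBR} apply.

For (iii), suppose that $hS_\beta=^*S_\alpha$, where we may take $\beta<\alpha$. The least $\gamma>\alpha$ with $h\in\Gamma(\cS_\gamma)$ is a successor, say $\gamma=\delta+1$. The last part of Lemma \ref{lem:ext}, at step $\delta$, gives $h\in\Gamma(\cS_\delta)$ and $\delta\ne\alpha$. Then $\delta>\alpha$, against the choice of $\gamma$.

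For (iv), let $J$ be a nonempty proper subset of $\cont$. Let $\psi_J$ choose $a$ exactly when $D(a,P)$ is cofinite, or $D(a,P)=^*hS_\alpha$ for some $h\in H$ and $\alpha\in J$. This rule is $H$-anonymous and respects unanimous strict preferences. Changing finitely many reports never changes its outcome. By (iii), at the strict profile with $D(a,P)=S_\alpha$ it chooses $a$ if and only if $\alpha\in J$. So the rules $\psi_J$ are distinct, and none is anonymous.
\end{proof}

\begin{remark}\label{rem:choice}
Some choice beyond dependent choice (DC) is needed. Apart from Silver's theorem, the proof of Theorem \ref{thm:analytic} and the proof that sufficient groups are compressing work in ZF+DC. In Solovay's model of ZF+DC, built from an inaccessible cardinal, the conclusion of Silver's theorem holds for every family of infinite sets (Mathias \cite{Mathias}). In that model every sufficient set of permutations satisfies (a) of Theorem \ref{thm:lower}, so Theorem \ref{thm:example} is false there.
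\end{remark}

\section{Conclusions}\label{sec:concl}

We have asked how far the grid representation of \cite{BBR} survives when anonymity is replaced by invariance under a set of permutations. It survives exactly when the group generated is compressing. For analytic sets this condition is full anonymity in another form, and whenever it fails there is a Borel counterexample to the representation. For arbitrary sets the condition is strictly weaker than anonymity.

The example also adds to the case made in \cite{BBR} for distinguishing coalitional from individual strategy-proofness. Under the axiom of Theorem \ref{thm:example}, immunity to all finite coalitions leaves $2^{\cont}$ non-anonymous rules, as many as there are scfs altogether. Immunity to infinite coalitions removes every one of them. In a finite society strategy-proofness cannot replace any part of anonymity in this way.

\section{Appendix: proofs}\label{sec:proofs}

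\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Let $H$ be compressing on a countably infinite set $V$. Each point lies in a moiety, so its orbit meets every infinite set and is cofinite. Hence $H$ is transitive. Fix $x\in V$, and put $K=H_{\{x\}}$ and $V'=V\setminus\{x\}$. We show that $K$ is compressing on $V'$. Both assertions then follow by induction on the size of the finite sets.

\medskip\noindent
\emph{Step 1. For every nonempty finite $F$, every moiety $C$ and every infinite $E$, there is $h\in H_F$ with $hC\asub E$.}

Fix $F$ and $C$. For an injection $p:F\to V$ and an infinite set $Y$, call $(p,Y)$ \emph{good} if some $h\in H$ extends $p$ and satisfies $hC\asub Y$. If $(p,Y)$ is good, so are $(gp,gY)$ for $g\in H$ and $(p,Y')$ for $Y\asub Y'$. Call $Y$ \emph{decided} if, whenever $(p,Y)$ is good, $(p,Z)$ is good for all infinite $Z\subseteq Y$. Infinite subsets and $H$-translates of decided sets are decided.

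A decided set exists. List the injections as $p_1,p_2,\dots$ and put $Y_0=V$. Let $Y_n$ be an infinite subset of $Y_{n-1}$ such that $(p_n,Y_n)$ is not good, if there is one, and otherwise put $Y_n=Y_{n-1}$. Let $Y$ be a pseudo-intersection of the $Y_n$. If $(p_n,Y)$ is good, so is $(p_n,Y_n)$. Then $(p_n,Z)$ is good for every infinite $Z\subseteq Y_{n-1}$, and hence for every infinite $Z\subseteq Y$. So $Y$ is decided.

Since $H$ can send any moiety into $Y$, every moiety is decided. Given $E$, choose an infinite $E'\subseteq E$ such that $C\cup E'$ is a moiety. The pair $(\mathrm{id}_F,C\cup E')$ is good, as the identity shows. Therefore $(\mathrm{id}_F,E')$ is good, as required.

\medskip\noindent
\emph{Step 2. $K$ has no finite orbit on $V'$.}

Suppose that the $K$-orbit of $y\in V'$ has $d$ points. Draw an arc from $hx$ to $hy$ for every $h\in H$. Exactly $d$ arcs leave each vertex. A set of $2d+2$ vertices thus spans at most $d(2d+2)<\binom{2d+2}{2}$ arcs, so two of its vertices are not joined. By Ramsey's theorem, some infinite set spans no arc. But $H$ can send $\{x,y\}$ into that set, a contradiction.

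\medskip\noindent
\emph{Step 3. For nonempty finite $F\subseteq V'$ and infinite $E\subseteq V'$, there is $k\in K$ with $kF\subseteq E$.}

By Step 2 and Neumann's lemma there are $k_n\in K$ such that the sets $k_nF$ are pairwise disjoint. The set $U=\bigcup_nk_{2n}F$ is a moiety. Step 1 gives $k'\in K$ with $k'U\asub E$, and then $k'k_{2n}F\subseteq E$ for large $n$.

\medskip\noindent
\emph{Step 4. For a moiety $C$ of $V'$ and an infinite $E\subseteq V'$, some element of $K$ sends $C$ into $E$.}

Write $V'=\{v_1,v_2,\dots\}$. We choose recursively $k_n\in K$ and distinct points $z_n\in V'$. Put $F_n=\{v_1,\dots,v_n,z_1,\dots,z_{n-1}\}$. By Step 3 there is $k\in K$ with $kF_n\cap C=\varnothing$. By Step 1 there is $k'\in H_{F_n\cup\{x\}}$ with $k'k^{-1}C\asub C$. Then $k_n=k'k^{-1}$ satisfies
\[
k_nC\cap F_n=\varnothing,\qquad k_nC\asub C.
\]
Since $k_1C\cup\dots\cup k_nC\asub C$, we can choose a new point $z_n\in V'$ outside this union.

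The set $U=\bigcup_nk_nC$ omits every $z_n$, so it is a moiety. By Step 1 there is $k\in K$ with $kU\asub E$. The finite set $U\setminus k^{-1}E$ lies in $F_n$ for large $n$, and for such $n$ we have $kk_nC\subseteq E$. \qed

\subsection{Proof of Theorem \ref{thm:analytic}}\label{app:analytic}

Take $x_n,y_n,z_n$ as in Lemma \ref{lem:cycles}. The group $H$ contains $(x_1\ y_1\ z_1)$ and so, by Theorem \ref{thm:stab} and conjugation, every $3$-cycle.

\medskip\noindent
\emph{Step 1. For every moiety $W$ there are injections $u_W,v_W:W^c\to W$ with disjoint ranges such that}
\[
\rho_W(X):=\prod_{x\in X}(x\ \ u_Wx\ \ v_Wx)\in H\qquad\text{for every }X\subseteq W^c.
\]

Take $g\in H$ with $g(W^c)\subseteq\{x_n:n\in\N\}$. If $x\in W^c$ and $gx=x_n$, put $u_Wx=g^{-1}y_n$ and $v_Wx=g^{-1}z_n$. These points lie in $W$, because $y_n,z_n\notin g(W^c)$. The permutation $g\rho_W(X)g^{-1}$ is one of the products in Lemma \ref{lem:cycles}.

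\medskip\noindent
\emph{Step 2. If $B,C,W$ are pairwise disjoint infinite sets, some $h\in H$ with support in $B\cup C\cup W$ satisfies $hB=C$.}

All three sets are moieties. The map $u_C$ injects $B$ into $C$, and $u_B$ injects $C$ into $B$. By the Schr\"oder--Bernstein theorem in Banach's form \cite{Banach}, there are partitions $B=B_1\cup B_2$ and $C=C_1\cup C_2$ with $u_CB_1=C_1$ and $u_BC_2=B_2$.

The permutation $\rho_W(v_CB_1)$ fixes $B_1\cup C_1$ pointwise and sends $v_Cx$ to $u_Wv_Cx$ for $x\in B_1$. Conjugating $\rho_C(B_1)$ by it, and in the same way $\rho_B(C_2)$ by $\rho_W(v_BC_2)$, we find in $H$ the elements
\[
\lambda=\prod_{x\in B_1}(x\ \ u_Cx\ \ u_Wv_Cx),
\qquad
\mu=\prod_{y\in C_2}(y\ \ u_By\ \ u_Wv_By).
\]
The support of $\lambda$ lies in $B_1\cup C_1\cup u_WC$, and that of $\mu$ in $B_2\cup C_2\cup u_WB$. These are disjoint subsets of $B\cup C\cup W$. Hence $h=\lambda\mu^{-1}$ sends $B_1$ onto $C_1$ and $B_2$ onto $C_2$.

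\medskip\noindent
\emph{Step 3. If $B$ and $C$ are moieties of an infinite set $A\subseteq\N$, some $h\in H$ with support in $A$ satisfies $hB=C$.}

Choose four pairwise disjoint infinite sets $B',W_1\subseteq A\setminus B$ and $C',W_2\subseteq A\setminus C$. Apply Step 2 to $(B,B',W_1)$, $(B',C',W_1)$ and $(C',C,W_2)$, and compose.

\medskip
Now let $X_1,\dots,X_m$ and $\pi$ be given, and put $X_i'=\pi X_i$. Number the cells so that the infinite ones are $X_1,\dots,X_r$. After applying an element of $H$ given by Theorem \ref{thm:stab}, we may suppose that $X_i=X_i'$ for $i>r$. Suppose also that $X_i=X_i'$ for $i<j$, where $j<r$. Then $X_j$ and $X_j'$ are moieties of
\[
A=X_j\cup\dots\cup X_r=X'_j\cup\dots\cup X'_r,
\]
and Step 3 carries $X_j$ onto $X_j'$ without moving the cells already matched. Once the first $r-1$ cells are matched, so is the remaining one. \qed

\subsection{Proof of Corollary \ref{cor:sections}}\label{app:sections}

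Every moiety is a cell of some $k$-section, so $H$ has at most $k$ orbits on moieties. These orbits are analytic, and so have the Baire property in $2^{\N}$. By Neumann's lemma, any nonempty open subset of $2^{\N}$ has an $H$-translate that meets any other. By the topological zero--one law \cite[Theorem 8.46]{Kechris}, every invariant set with the Baire property is then meager or comeager. Since the moieties form a comeager set, one of the orbits, say $\mathcal O$, is comeager.

For each $i\le k$, the map $f\mapsto f^{-1}(i)$ from $\{1,\dots,k\}^{\N}$ to $2^{\N}$ is continuous and open, so the preimage of $\mathcal O$ is comeager. Hence some $k$-section has all its cells in $\mathcal O$. By transitivity all $k$-sections do, and $\mathcal O$ contains every moiety. Thus $H$ is compressing, and Theorem \ref{thm:analytic} applies. \qed

\subsection{Proof of the extension Lemma \ref{lem:ext}}\label{app:ext}

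Write $t=t_S$, $R=Y\setminus S$, $\Gamma=\Gamma(\cS)$, $\Gamma'=\Gamma(\cS')$ and $\cM=\cM(\cS)$. Put
\[
\cM_1=\cM\cup\{gS,\ gS^c:g\in\Gamma\}.
\]
This family is $\Gamma$-invariant and closed under complements. Because $Y$ is $\cS$-free, no member of $\cM_1$ splits $S$. Together with (T1) for $\cS$, this shows that no two members of $\cM_1$ cross.

We use the usual ping-pong argument. Call a product
\[
v=t\,g_1\,t\cdots g_{n-1}\,t\qquad(n\ge1,\ g_i\in\Gamma\setminus\{1\})
\]
a \emph{core}. Every element of $\Gamma'$ lies in $\Gamma$ or has the form $gvg'$, with $v$ a core and $g,g'\in\Gamma$. Since $tS^c=S$ and $g_iS\asub S^c$, every core satisfies
\begin{equation}\label{eq:pp}
vS^c\asub S.
\end{equation}
In particular $vR\asub S$, so $v\ne1$ and $vY\cap Y$ is infinite. Hence no core lies in $\Gamma$, and $\Gamma'$ is the free product $\Gamma*\langle t\rangle$.

\medskip\noindent
\emph{The last assertion.} Suppose that $wL=^*M$ and $w=gvg'$. One of $g'L$ and its complement, call it $L_1$, is almost disjoint from $Y$. By \eqref{eq:pp}, the almost disjoint infinite sets $vL_1$ and $vR$ are both almost contained in $S$. So $vL_1$ splits $S$, and so does $vg'L$. But $vg'L=^*g^{-1}M\in\cM_1$, a contradiction. Hence $w\in\Gamma$. Then $wL\in\cM$ does not split $Y$, while $S$ does, so $M\ne S$.

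\medskip\noindent
\emph{Condition (T1).} It is enough to show that $M$ and $wL$ do not cross when $L,M\in\cM_1$ and $w\in\Gamma'$. For $w\in\Gamma$ we know this. Otherwise, by the $\Gamma$-invariance of $\cM_1$, we may take $w$ to be a core. Passing to complements, we may suppose that $L,M\asub S^c$. Then $M\cap wL$ is finite by \eqref{eq:pp}.

\medskip\noindent
\emph{Condition (T2).} Each generator of $\Gamma$ is increasing on a cofinite part of any $\cS$-unsplit set, and maps that set onto an $\cS$-unsplit set. By induction on word length the same is true of every element of $\Gamma$. It follows that, for $g\in\Gamma\setminus\{1\}$, the permutation $tg$ maps a cofinite part of $S$ increasingly into $S$.

A non-identity element of the free product is conjugate to a non-identity element of $\Gamma$, to $t$, or to an element
\[
w=tg_1\,tg_2\cdots tg_n=vg_n\qquad(n\ge1,\ g_i\in\Gamma\setminus\{1\}),
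\]
where $v$ is a core. Since $t$ has no fixed points, only the last case needs attention.

By the above, $w$ maps a cofinite subset $S_0$ of $S$ increasingly into $S$. Also $wS\asub tg_1S$, which is almost disjoint from the infinite set $tR\subseteq S$. So $S\setminus wS_0$ is infinite. For $x\in S_0$,
\[
|S\cap[1,wx]|=|S_0\cap[1,x]|+|(S\setminus wS_0)\cap[1,wx]|.
\]
The first term on the right differs from $|S\cap[1,x]|$ by a bounded amount, and the second tends to infinity. Hence $wx>x$ for all large $x\in S$, and $w$ has finitely many fixed points in $S$.

The element $g_nw^{-1}g_n^{-1}=v^{-1}g_n^{-1}$ has the same form as $w$, so it too has finitely many fixed points in $S$. That is, $w$ has finitely many fixed points in $g_n^{-1}S$. Finally, by \eqref{eq:pp}, $w$ sends all but finitely many points outside $S\cup g_n^{-1}S$ into $S$, and so does not fix them.

\medskip\noindent
\emph{Condition (T3).} Consider the graph whose vertices are the cosets $w\Gamma$, $w\in\Gamma'$, and which has for each $w\in\Gamma'$ an oriented edge from $w\Gamma$ to $wt\Gamma$. The reverse of this edge is the one indexed by $wt$. By the normal form in $\Gamma*\langle t\rangle$ the graph is a tree, the Bass--Serre tree of the free product up to subdivision \cite{Serre}. The group $\Gamma'$ acts on it by left multiplication, freely on oriented edges.

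Let $Z$ be $\cS'$-unsplit, and let $K$ be the stabilizer of its trace. For every $w$, the set $Z$ is almost contained in exactly one of $wS$ and $wtS=(wS)^c$. Direct the corresponding edge from $w\Gamma$ to $wt\Gamma$ in the first case, and the other way in the second. The group $K$ preserves these directions.

The sets $wgS$, $g\in\Gamma$, are pairwise almost disjoint, so at most one edge is directed away from each vertex. Thus a unique maximal directed path starts at each vertex. The paths from adjacent vertices differ by one initial edge, so any two of these paths eventually merge.

If the paths are finite, they all end at one vertex $w\Gamma$, which $K$ fixes. Then $w^{-1}Kw$ is a subgroup of $\Gamma$ that stabilizes the $\cS$-trace of the $\cS$-unsplit set $w^{-1}Z$. It is locally cyclic by (T3) for $\cS$.

If the paths are infinite, let $e_0,e_1,\dots$ be the oriented edges of one of them. They are distinct because the graph is a tree. For each $k\in K$ there is a unique integer $d(k)$ with $ke_n=e_{n+d(k)}$ for all large $n$. The map $d:K\to\mathbb Z$ is a homomorphism, and it is injective because the action on oriented edges is free. So $K$ is cyclic. \qed

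\end{document}
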